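\documentclass[10pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assu}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Rone}{R_{\rm one}}
\newcommand{\Rseq}{R_{\rm seq}}
\allowdisplaybreaks

\begin{document}

\begin{center}
\Large Sharp Rates for Emulating Mat\'ern Gaussian Processes from Rounded Outputs of Deterministic Computer Experiments
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A deterministic simulation reports finitely many digits. The resulting error is usually bounded through a condition number or modeled by a nugget. We determine its true cost when the simulation is a draw from a Gaussian process on the $d$-dimensional cube, with stationary Mat\'ern-type covariance of non-integer smoothness $\nu>1$, and $n$ outputs are rounded in fixed or floating point to a small precision $\delta$. Over all emulators and all designs chosen in advance, the least integrated mean squared error has exact order
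\[
n^{-2\nu/d}+(\delta/n)^{2\nu/(\nu+d)}+F(\delta).
\]
The floor $F(\delta)$ is an explicit power of $\delta$, higher than the second, with a logarithmic factor in boundary cases. A randomized space-filling design attains this order, with an emulator that needs no covariance parameter beyond an upper bound on $\nu$. For sequential designs the exact order is $n^{-2\nu/d}+F(\delta)$, so that rounding costs only a constant factor until the floor is reached. For a constant mean and designs chosen in advance, linear emulators, including kriging with any fixed nugget, cannot attain either rate. A regular grid can also lose a power of $\delta$, whatever the emulator.
\end{abstract}

\section{Background}

An emulator of an expensive simulation can be inaccurate because the runs are few, because numbers are stored with finite precision, and because its model has unknown parameters. Haaland, Wang and Maheshwari \cite{hwm}, building on \cite{hq}, call these the nominal, numeric, and parameter estimation errors. They bound each for the Gaussian process interpolator. Their nominal bound improves as the design fills the input space, while their numeric bound deteriorates as design points approach one another. As they point out, these are upper bounds only. This leaves open how accurate an emulator can be with a given number of runs and a given precision, and which designs achieve that accuracy.

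One part of the numeric error arises in the emulator's own arithmetic and can be removed by raising the working precision; see \cite{scott} for its effect on likelihood fitting. The other part is already in the data, since the simulation's outputs have been rounded. It matters whenever a code writes only a few digits or its results are stored in a short format. This article concerns the second part.

There are two customary models for such errors \cite{plaskota}. If they are arbitrary perturbations of size $\delta$, no method can guarantee an error below $\delta$. If they are independent noise, as in Bennett's model of quantization \cite{bennett}, one adds a nugget \cite{gramacy} and averages them. Rounding is neither. It is a known function of the response, and every reported value is an exact pair of inequalities.

We find the exact order of the optimal error, jointly in the number of runs $n$ and the precision $\delta$, for stationary Mat\'ern-type covariances of non-integer smoothness $\nu>1$ on a cube of any dimension $d$. Suppose that a root mean squared error $\varepsilon<\delta$ is wanted. If $\varepsilon$ is above an explicit floor, the number of runs required is
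\begin{gather}\label{runs}
\begin{array}{ll}
\text{at least of order }\varepsilon^{-d/\nu}(\delta/\varepsilon)^2&\text{for linear emulators and one-shot designs,}\\
\text{of order }\varepsilon^{-d/\nu}(\delta/\varepsilon)&\text{for the best emulator and one-shot design,}\\
\text{of order }\varepsilon^{-d/\nu}&\text{for the best emulator and sequential design,}
\end{array}
\end{gather}
where the first line assumes a constant mean. The last line is the cost with exact outputs. With enough runs, the error at a typical input is $O(\delta^\nu)$, so the emulator has about $\nu$ times as many correct digits as the data. The floor for the \emph{mean squared} error can be higher, because of rare places where the response is nearly flat.

Several earlier lines of work are close to this one. Thao and Vetterli \cite{thao} showed that reconstructions which are consistent with quantized samples of a band-limited signal improve on linear ones; see also \cite{cvetkovic,powell}. In regression with independent errors whose density jumps at the edge of its support, local polynomial fits by linear programming attain the rate $n^{-\nu/(\nu+1)}$ on the line \cite{jirak}. The gain from choosing binary queries adaptively is known in active learning \cite{castro} and one-bit compressed sensing \cite{baraniuk}. We use ideas from each. Here, however, the response is not band-limited, the errors are neither independent nor dithered, and the thresholds cannot be moved. We know of no earlier matching bounds in this setting, and of no earlier determination of the floor.

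\section{Preliminaries}\label{prelim}

Let $\Omega=[0,1]^d$. The simulation is the restriction to $\Omega$ of a Gaussian process $f$ on $\R^d$ with a fixed polynomial mean and covariance
\[
\Psi(x-y)=\int_{\R^d}e^{i\omega'(x-y)}S(\omega)\,{\rm d}\omega .
\]

\begin{assu}\label{kernel}
For a non-integer $\nu>1$ and all $\omega$,
\[
c\,(1+|\omega|)^{-2\nu-d}\le S(\omega)\le C(1+|\omega|)^{-2\nu-d}.
\]
\end{assu}

This includes the Mat\'ern covariances of smoothness $3/2,5/2,\ldots$ with any non-singular anisotropy matrix. Put $m=\lfloor\nu\rfloor$.

A \emph{rounding rule} divides $\R$ into intervals of positive length, called \emph{cells}, whose endpoints, called \emph{thresholds}, have no finite accumulation point. Each cell contains one reported value, and $[y]$ is the reported value of the cell containing $y$. A run at $x$ returns $[f(x)]$. The rule is known.

\begin{assu}\label{round}
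For every $y$, the cell containing $y$ has length at most $\delta(1+|y|)$. Every cell that meets a fixed bounded open interval $I$ has length at least $c_0\delta$.
\end{assu}

Rounding to the nearest multiple of $\delta$ satisfies Assumption \ref{round}. So does floating point rounding with relative precision $\delta$, gradual underflow, and no overflow. The emulator's own arithmetic is taken to be exact.

A design is \emph{one-shot} if its points are chosen independently of $f$, possibly at random. It is \emph{sequential} if each point may also depend on the earlier outputs. An emulator $\hat f$ is any measurable function of the runs and their outputs. Fix $p>0$ and measure inaccuracy by
\begin{gather}\label{risk}
\int_\Omega\E|f(x)-\hat f(x)|^p\,{\rm d}x .
\end{gather}
For $p=2$ this is the integrated mean squared prediction error. Let $\Rone(n,\delta)$ and $\Rseq(n,\delta)$ be the infima of (\ref{risk}) over all emulators and all one-shot or sequential designs, respectively, that never use more than $n$ runs. The law of $f$ may be used in both.

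Constants $c,C>0$ may depend on $d$, $p$, $\nu$, the law of $f$, $I$, $c_0$, and the polynomial degree $r$ below. They do not depend on $n$, $\delta$, $x$, or otherwise on the rounding rule. We write $\asymp$ for two-sided bounds with such constants. All results hold for every $n\ge1$ and $0<\delta\le\delta_0$, where $\delta_0\le1/2$ is such a constant.

For a closed cube $Q$, let $\|g\|_Q=\sup_Q|g|$ and $\osc_Qg=\sup_Qg-\inf_Qg$. Let $\cP_r$ be the polynomials of degree at most $r$ in each variable. If $P\in\cP_r$, $Q$ has side $h$, and $Q'\subset Q$ is a cube of side $\kappa h$, then
\begin{gather}\label{markov}
h\|\partial_iP\|_Q\le2r^2\|P\|_Q,\qquad
h^{|\alpha|}\|\partial^\alpha P\|_Q\le C\osc_QP\le C_\kappa\osc_{Q'}P\quad(|\alpha|\ge1),
\end{gather}
by Markov's inequality and the equivalence of norms in finite dimension.

Section \ref{nominal} records the benchmark for exact outputs. Section \ref{numeric} gives the optimal rates under rounding. Section \ref{param} describes a design and emulator that need no estimated parameters, and Section \ref{disc} discusses the consequences for design. Proofs are in the appendices.

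\section{Nominal Error}\label{nominal}

With exact outputs, the optimal root mean squared error has order $n^{-\nu/d}$, and kriging on a design with fill distance $O(n^{-1/d})$ attains it \cite{ritter,wtw}. Sequential choice of a fixed number of runs brings no gain, since conditional variances do not depend on the observed values \cite{ww}. We need the lower bound in the following standard form, whose proof in Appendix \ref{appA} sets up the method for the later lower bounds.

\begin{prop}\label{nomProp}
Under Assumption \ref{kernel}, $\Rone(n,\delta)\ge\Rseq(n,\delta)\ge c\,n^{-p\nu/d}$.
\end{prop}

The nominal error reaches the size of the rounding error at $n\asymp\delta^{-d/\nu}$. The question is what further runs can achieve.

\section{Numeric Error}\label{numeric}

\subsection{The Error Floor}

Even if $[f(x)]$ were known at every input, $f$ would be known exactly only on the level sets where it crosses a threshold. Their spacing near $x$ is governed by the derivatives of $f$. Let $J_j$ be the vector of the $N_j=\binom{d+j-1}{j}$ partial derivatives of order $j$ at $x$, and let $J=(J_0,\ldots,J_m)$. Define
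\begin{gather}\label{Hdef}
H=\min\Big\{\delta^{1/\nu},\ \min_{1\le j\le m}\big(\delta/|J_j|\big)^{1/j}\Big\},\qquad
\pi(h)=\prod_{j=1}^m\min\{1,\delta h^{-j}\}^{N_j}.
\end{gather}
Informally, $H$ is the distance over which $f$ changes by $\delta$, and $\pi(h)$ is the order of $\Prob(H\ge h)$ for $h\le\delta^{1/\nu}$. Fluctuations of size $H^\nu$ between neighboring level sets cannot be seen. This leads to the quantity
\begin{gather}\label{Fdef}
F(\delta)=\int_0^{\delta^{1/\nu}}h^{p\nu-1}\pi(h)\,{\rm d}h .
\end{gather}
Appendix \ref{appB} proves the following.

\begin{prop}\label{floorProp}
Under Assumptions \ref{kernel} and \ref{round}, every design of any size and every emulator satisfy $\E|f(x)-\hat f(x)|^p\ge cF(\delta)$ at every $x\in\Omega$. Let
\begin{gather}\label{gamma}
\gamma=\min_{s\in\{1,\ldots,m,\nu\}}\Big\{\frac{p\nu}{s}+\sum_{1\le j<s}N_j\Big(1-\frac js\Big)\Big\}.
\end{gather}
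Then $F(\delta)\asymp\delta^\gamma\log(1/\delta)$ if $p\nu=\sum_{j=1}^kjN_j$ for some $1\le k\le m$, and $F(\delta)\asymp\delta^\gamma$ otherwise. Moreover $\gamma\ge\min\{p\nu,\,p+d-d/\nu\}>p$.
\end{prop}

If $p\nu<d$, then $\gamma=p\nu$, and ordinary inputs determine the floor. As $p\nu$ increases, the floor is determined first by neighborhoods of critical points and then by increasingly degenerate critical points. A similar competition among singularities determines the moments of intensity in random waves \cite{berry}.

\subsection{One-Shot Designs}

The first main result gives the full trade-off between nominal and numeric error. Its lower bound is completed in Appendix \ref{appC}, and its upper bound follows from Theorem \ref{freeThm}.

\begin{thm}\label{oneThm}
Under Assumptions \ref{kernel} and \ref{round},
\[
\Rone(n,\delta)\asymp n^{-p\nu/d}+(\delta/n)^{p\nu/(\nu+d)}+F(\delta).
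\]
\end{thm}

To interpret the middle term, note that a cube of side $h$ holds about $nh^d$ runs. One of their responses can be expected to lie within $\delta/(nh^d)$ of a threshold, and it then constrains $f$ to that accuracy. Equating this with $h^\nu$ gives the exponent.

The optimal design of Section \ref{param} has small fill distance and large separation distance. These two properties do not suffice, however. On a lattice, a linear function whose increments are multiples of $\delta$ has the same rounding error at every point. Appendix \ref{appD} turns this into a lower bound.

\begin{prop}\label{gridProp}
Let Assumption \ref{kernel} hold with $1<\nu<2$, and round to the nearest multiple of $\delta$. For the design $\{0,1/N,\ldots,1\}^d$ with $\delta^{-1/\nu}\le N\le\delta^{-1}$, the loss (\ref{risk}) of every emulator is at least $c\,\delta^p(N\delta^{1/\nu})^{-d}$.
\end{prop}

If $p\nu>\nu+d$ and $N\asymp\delta^{-a}$ with $1/\nu<a<1$, this exceeds all three terms of Theorem \ref{oneThm} by a power of $1/\delta$. An example is the mean squared error for the Mat\'ern $3/2$ covariance on an interval, where the equispaced grid is the maximin design.

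\subsection{Sequential Designs}

A one-shot design finds responses close to a threshold only by chance. A sequential design can aim at them. The second main result, proved in Appendix \ref{appE}, shows that this removes the middle term entirely.

\begin{thm}\label{seqThm}
Under Assumptions \ref{kernel} and \ref{round},
\[
\Rseq(n,\delta)\asymp n^{-p\nu/d}+F(\delta).
\]
The upper bound is attained with $O(\log(2n))$ batches of runs, by a procedure that uses $\nu$ but no other feature of the law of $f$.
\end{thm}

Locating each level crossing by a separate bisection would cost a logarithmic factor in runs. Instead, the design refines a dyadic partition and spends a bounded number of runs on each cube, at inputs where the current local polynomial is near a threshold. The range of values probed widens after a miss and narrows after a hit, as in the zooming quantizers of control theory \cite{brockett,nair}.

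The upper bounds in Theorems \ref{oneThm} and \ref{seqThm} hold at every $x\in\Omega$. Taking $p<d/\nu$ shows that the error at any fixed input is $O(\delta^\nu)$ in probability after $\delta^{1-\nu-d}$ one-shot runs, or after $\delta^{-d}$ sequential runs. Of Assumption \ref{kernel}, these upper bounds use only $0<S(\omega)\le C(1+|\omega|)^{-2\nu-d}$. This has a consequence for the Gaussian covariance, proved in Appendix \ref{appF}.

\begin{cor}\label{gaussCor}
Let $\Psi(x)=\sigma^2\exp(-|\Theta x|^2)$ with $\Theta$ non-singular, let Assumption \ref{round} hold, and let $n=\lceil\delta^{-a}\rceil$ for a fixed $a>0$. As $\delta\to0$, $\Rone(n,\delta)=(\delta/n)^{p+o(1)}$, while $\Rseq(n,\delta)=O(\delta^k)$ for every $k$.
\end{cor}

\subsection{Linear Emulators}

Call an emulator \emph{linear} if $\hat f(x)=w_0(x)+\sum_iw_i(x)[f(x_i)]$, with weights that may depend on the design but not on the outputs. Kriging with any fixed covariance, regression functions, and nugget has this form. Appendix \ref{appG} proves the next bound.

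\begin{thm}\label{linThm}
Let Assumptions \ref{kernel} and \ref{round} hold, let the mean be constant, and let $p=2$. For every one-shot design with at most $n$ runs, the loss (\ref{risk}) of every linear emulator is at least
\[
c\,\Big\{n^{-2\nu/d}+(\delta^2/n)^{2\nu/(2\nu+d)}+\delta^{2\nu(d+2)/(2\nu+d)}\Big\}.
\]
\end{thm}

The last exponent equals $2+2d(\nu-1)/(2\nu+d)$, which is smaller than $\gamma$ by Proposition \ref{floorProp}. Hence linear emulators lose a power of $\delta$ whenever $n\asymp\delta^{-a}$ with $a>d/\nu$. Solving Theorems \ref{oneThm}--\ref{linThm} for $n$ gives (\ref{runs}).

\section{Parameter Estimation}\label{param}

The lower bounds allow the covariance to be known. We now attain the one-shot rate without knowing or estimating it. Fix an integer $r\ge m$, and let $n$ exceed a constant depending on $d$ and $r$. For smaller $n$, the emulator $\hat f=0$ suffices for all the bounds.

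\emph{The design.} Put $q_n=1/(n^{1/d}-1)$ and $N=\lfloor1/(12q_n)\rfloor$, and measure distance in the maximum norm. Divide $\Omega$ into $N^d$ equal boxes and draw one uniform point in each, independently. Delete every point at distance less than $q_n$ from another drawn point, as in Mat\'ern's hard-core construction \cite{matern}. Then pass through a fixed dense sequence in $\Omega$, adding each point that is at distance at least $q_n$ from all points present. The resulting design $X=\{x_i\}$ has pairwise distances at least $q_n$ and fill distance at most $q_n$. By volume, it has at most $(1+1/q_n)^d=n$ points.

\emph{The emulator.} Let $l_i<u_i$ be the endpoints of the cell reported at $x_i$. For $x\in\Omega$, fix a nested sequence of closed dyadic cubes containing $x$, one at each level. For a cube $Q$ in this sequence and $t>0$, let
\begin{gather*}
V(Q,t)=\{P\in\cP_r:\ l_i-t\le P(x_i)\le u_i+t\ \text{ for all }x_i\in Q\},\\
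W(Q,t)=\{P(x):P\in V(Q,t)\}.
\end{gather*}
The endpoints of the interval $W(Q,t)$ are found by two linear programs in $(r+1)^d$ variables. Call $(Q,t)$ \emph{admissible} if $W(Q,t)$ is non-empty and $W(Q,2t)$ has length at most $12t$. Take the smallest $t\in\{2^k\delta/n:k=0,1,\ldots\}$ for which there is an admissible cube, and the largest such cube. Let $\hat f(x)$ be the midpoint of $W(Q,t)$. This is a local form of consistent reconstruction \cite{thao,jirak}, with the window selected from the data in the spirit of \cite{gn}. It is analyzed in Appendix \ref{appH}.

\begin{thm}\label{freeThm}
Let Assumptions \ref{kernel} and \ref{round} hold with $\nu<r+1$. Suppose that the run at $x_i$ returns $[v_i]$, where the $v_i$ are arbitrary subject to $|v_i-f(x_i)|\le\eta\le1$. For the design and emulator above, at every $x\in\Omega$,
\[
\E|f(x)-\hat f(x)|^p\le C\big\{n^{-p\nu/d}+(\delta/n)^{p\nu/(\nu+d)}+F(\delta)+\eta^p\big\}.
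\]
\end{thm}

The procedure does not use the regression coefficients, the variance, the correlation parameters, $\nu$, or $\eta$. Thus ignorance of the model costs at most a constant factor in the one-shot problem. An error committed inside the simulation, before the final rounding, is amplified by a constant that does not grow with $n$.

\section{Discussion}\label{disc}

Under Assumptions \ref{kernel} and \ref{round}, the results suggest three principles for rounded outputs. First, a one-shot design should be space-filling and randomized. Small fill distance and large separation distance are then compatible with the optimal order of error, which supports the recommendation of \cite{hwm} against all competing one-shot designs and emulators. Second, once the nominal error is below the precision, outputs should be treated as intervals. Third, at that same point sequential design becomes valuable, even if the covariance is known.

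Table \ref{tab} compares the floors for two common covariances. For example, with the Mat\'ern $5/2$ covariance and three inputs, the least attainable mean squared error has order $\delta^4$. For a constant mean, no linear emulator on a one-shot design goes below order $\delta^{25/8}$.

\begin{table}[h]
\centering
\caption{Exponents of $\delta$ in the floor of the mean squared error. The optimal exponent is $\gamma$, and a star marks an additional factor $\log(1/\delta)$. The entries for linear emulators are the limits imposed by Theorem \ref{linThm}.}\label{tab}
\medskip
\begin{tabular}{llcccc}
&&$d=1$&$d=2$&$d=3$&$d=5$\\\hline
$\nu=3/2$&optimal&$7/3$&$8/3$&$3^*$&$3$\\
&linear, at most&$9/4$&$12/5$&$5/2$&$21/8$\\\hline
$\nu=5/2$&optimal&$14/5$&$7/2$&$4$&$5^*$\\
&linear, at most&$5/2$&$20/7$&$25/8$&$7/2$
\end{tabular}
\end{table}

The analysis has limits. It gives orders of magnitude, with constants that may grow quickly in $d$. It excludes $\nu<1$, integer $\nu$, and non-stationary covariances. Accuracy below $\delta$ relative to $f$ requires the simulation to be more accurate internally than its reported digits, as the term $\eta^p$ reflects. The sequential design uses $\nu$, is analyzed only for $\eta=0$, and need not be well separated. Finally, Theorem \ref{linThm} is a lower bound only, and it does not cover nuggets tuned from the outputs.

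\appendix

\section{Proof of Proposition \ref{nomProp}}\label{appA}

In all lower bounds we condition on any auxiliary randomness, so designs and emulators may be taken non-randomized. Let $\|\cdot\|_\Psi$ be the norm of the reproducing kernel Hilbert space of $\Psi$, so that $\|\phi\|_\Psi^2$ is a constant multiple of $\int|\hat\phi|^2/S$. For $\phi$ in this space, let $\xi_\phi$ be the centered Gaussian linear functional of $f$ with $\E\,\xi_\phi f(y)=\phi(y)$. Its variance is $\|\phi\|_\Psi^2$.

\begin{lemma}\label{shift}
Let $\|\phi\|_\Psi\le1$. Let $G$ be a set of paths on which $|\xi_\phi|\le b$, and on which $f$ and $f+\phi$ lead to the same runs and outputs. Then
\[
\E\big\{|f(x)-\hat f(x)|^p(\one_G+\one_{G+\phi})\big\}\ge2^{-p}e^{-b-1}|\phi(x)|^p\,\Prob(G).
\]
\end{lemma}

\begin{proof}
The Cameron--Martin formula \cite{bogachev} states that, for $Y\ge0$,
\[
\E Y(f)=\E\big\{Y(f+\phi)\exp(-\xi_\phi-\|\phi\|^2_\Psi/2)\big\}.
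\]
Apply it to the term containing $\one_{G+\phi}$. On $G$ the emulator is the same for $f$ and $f+\phi$, so one of its two errors is at least $|\phi(x)|/2$.
\end{proof}

Fix a smooth $\phi_0$ with values in $[0,1]$, supported in $(-1/2,1/2)^d$ and equal to one on $[-1/4,1/4]^d$. For $0<h\le1$, put
\[
\phi_{z,h}(y)=c_1h^\nu\phi_0\big((y-z)/h\big).
\]
By scaling and the lower bound on $S$, we can fix $c_1\in(0,1]$ so that $\|\phi_{z,h}\|_\Psi\le1$ for all $z,h$. For a cube $Q$ with center $z$ and side $h$, write $\phi_Q=\phi_{z,h}$.

Divide $\Omega$ into cubes of side $h=1/\lceil(4n)^{1/d}\rceil$. Let $G_Q$ be the event that no run falls in the interior of $Q$ and $|\xi_{\phi_Q}|\le2$. By induction over the runs, $f$ and $f+\phi_Q$ give the same data on $G_Q$. The runs enter at most a quarter of the interiors, and $\Prob(|\xi_{\phi_Q}|>2)\le1/4$. So the average of $\Prob(G_Q)$ over $Q$ is at least $1/2$. Integrating Lemma \ref{shift} over each $Q$ and summing bounds (\ref{risk}) below by $ch^{p\nu}$.\qed

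\section{Proof of Proposition \ref{floorProp}}\label{appB}

Fix $x\in\Omega$. Let $T_x$ be the Taylor polynomial of $f$ at $x$ of total degree $m$, and put
\[
\rho(h)=\sup_{\|y-x\|_\infty\le h}|f(y)-T_x(y)|,\qquad\Lambda=2+\|f\|_\Omega .
\]
Since $S>0$, the Gaussian vector $J$ has a non-singular covariance matrix. This matrix does not depend on $x$, and the mean of $J$ is bounded over $\Omega$. The following lemma is also used for the upper bounds.

\begin{lemma}\label{jets}
Suppose $0<S(\omega)\le C(1+|\omega|)^{-2\nu-d}$. For every $q\ge1$ and $0<h\le1$,
\begin{gather}
\E\{\rho(h)^q\mid J\}\le C_q(1+|J|)^qh^{q\nu},\qquad
\E\{\Lambda^q\mid J\}\le C_q(1+|J|)^q,\label{cond}\\
\E\{(1+|J|)^qH^{p\nu}\}\le C_qF(\delta).\label{Hmoment}
\end{gather}
\end{lemma}

\begin{proof}
Let $|\alpha|=m$. Since $0<\nu-m<1$, the spectral bound gives
\[
\E|\partial^\alpha f(y)-\partial^\alpha f(z)|^2\le C|y-z|^{2(\nu-m)}
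\]
on bounded sets. After rescaling by $h$, Dudley's entropy bound and Gaussian concentration \cite{adler} show that $\sup_{\|y-x\|_\infty\le h}|\partial^\alpha f(y)-\partial^\alpha f(x)|$ has $L_q$ norm at most $C_qh^{\nu-m}$. By Taylor's formula, $\rho(h)$ has $L_q$ norm at most $C_qh^\nu$. Likewise $\|f\|_\Omega$ has all moments.

Both $\rho(h)$ and $\|f\|_\Omega$ are seminorms of $f$. Let $\mathcal N$ be either one. Write
\[
f=\E f+\sum_k\xi_k\,\E(\xi_kf)+f_0,
\]
where the $\xi_k$ are orthonormalized coordinates of $J-\E J$, and $f_0$ is independent of $J$. By Jensen's inequality and Cauchy--Schwarz, $\mathcal N(\E f)$ and $\mathcal N(\E(\xi_kf))$ are at most the $L_2$ norm of $\mathcal N(f)$. By the triangle inequality, the $L_q$ norm of $\mathcal N(f_0)$ is at most $C_q$ times the $L_{\max(q,2)}$ norm of $\mathcal N(f)$. Since $|\xi_k|\le C(1+|J|)$, this gives (\ref{cond}).

The density of $J$, multiplied by $(1+|J|)^q$, is at most $C_q\prod_je^{-c|J_j|^2}$. The event $H\ge h$ requires $h\le\delta^{1/\nu}$ and $|J_j|\le\delta h^{-j}$ for $1\le j\le m$. Hence $\E\{(1+|J|)^q\one_{H\ge h}\}\le C_q\pi(h)$. Integrating against $p\nu h^{p\nu-1}$ gives (\ref{Hmoment}).
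\end{proof}

For the lower bound, let $h=2^i\delta\le\delta^{1/\nu}$ with $i\ge0$ an integer. Let $\phi=\phi_{x,\kappa h}$, where $\kappa\le1$ is chosen below. Let $G_h$ be the event that
\begin{itemize}
\item[(i)] $f(x)$ is in the middle half of a cell contained in $I$;
\item[(ii)] $\delta/(2h)<|J_1|\le\delta/h$, and $|J_j|\le\min\{1,\delta h^{-j}\}$ for $2\le j\le m$;
\item[(iii)] $\rho(\kappa h)\le b(\kappa h)^\nu$ and $|\xi_\phi|\le b$.
\end{itemize}
Conditions (i) and (ii) describe a set of values of $J$ that lies in a fixed ball and has volume at least $c\pi(h)$. On this set, (iii) has conditional probability at least $1/2$ for a constant $b$ independent of $\kappa$. This follows from (\ref{cond}) and from the fact that $\xi_\phi$ has bounded conditional mean and variance there. Thus $\Prob(G_h)\ge c\pi(h)$.

On $G_h$, both $f$ and $f+\phi$ differ from $f(x)$ by at most $C\kappa\delta+(b+1)\kappa^\nu\delta$ on the support of $\phi$. Fix $\kappa$ so that this is less than $c_0\delta/4$. Then $[f]=[f+\phi]$ everywhere, and Lemma \ref{shift} applies to every design. Since $\nabla\phi(x)=0$, condition (ii) makes the sets $G_h\cup(G_h+\phi)$ disjoint for different $i$. Summing gives
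\[
\E|f(x)-\hat f(x)|^p\ge c\sum_{h=2^i\delta\le\delta^{1/\nu}}h^{p\nu}\pi(h)\ge cF(\delta),
\]
where the last step uses that $\pi$ is non-increasing and equals one on $(0,\delta]$.

Finally, substituting $h=\delta^a$ in (\ref{Fdef}) gives
\[
F(\delta)=\log(1/\delta)\int_{1/\nu}^\infty\delta^{g(a)}\,{\rm d}a,\qquad g(a)=p\nu a+\sum_{j=1}^mN_j(1-ja)_+ .
\]
The function $g$ is convex and piecewise linear, with break points $1/j$. Its minimum on $[1/\nu,\infty)$ is therefore (\ref{gamma}). Its slopes are $p\nu-\sum_{j=1}^kjN_j$ for $0\le k\le m$. The integral has order $\delta^\gamma$ if one slope vanishes, and order $\delta^\gamma/\log(1/\delta)$ otherwise. Keeping only the term $j=1$ of the sum in $g$ gives the stated lower bound on $\gamma$.\qed

\section{Proof of Theorem \ref{oneThm}}\label{appC}

By Propositions \ref{nomProp} and \ref{floorProp} and Theorem \ref{freeThm}, only the middle term of the lower bound remains.

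Since $S>0$, no non-zero signed measure on $\Omega$ annihilates the reproducing kernel Hilbert space. That space is thus dense in $C(\Omega)$, and the law of $f$ has full support \cite{bogachev}. In particular $c_2=\Prob\{f(\Omega)\subset I\}>0$. At most $C/\delta$ cells meet $I$, so for every $y\in\Omega$ and $\varepsilon>0$,
\begin{gather}\label{near}
\Prob\{f(y)\in I\text{ and }f(y)\text{ is within }\varepsilon\text{ of an endpoint of its cell}\}\le C\varepsilon/\delta .
\end{gather}

Divide $\Omega$ into cubes of side $h=1/\lceil\kappa^{-1}(n/\delta)^{1/(\nu+d)}\rceil$. Let $G_Q$ be the event that $f(\Omega)\subset I$, that $|\xi_{\phi_Q}|\le b$, and that no run in the interior of $Q$ has its response within $h^\nu$ of an endpoint of its cell. On $G_Q$, adding $\phi_Q$ changes no output. The design does not depend on $f$, so (\ref{near}) shows that the average of $\Prob(G_Q)$ over $Q$ is at least
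\[
c_2-b^{-2}-Cnh^{d+\nu}/\delta\ge c_2/2
\]
for suitable constants $b$ and $\kappa$. Lemma \ref{shift} now bounds (\ref{risk}) below by $ch^{p\nu}$.\qed

\section{Proof of Proposition \ref{gridProp}}\label{appD}

Fix $x\in\Omega$, and let $h=\delta^{1/\nu}$ and $\phi=\phi_{x,\kappa h}$. Let $G$ be the event that condition (iii) of Appendix \ref{appB} holds, that $|f(x)|\le1$, and that for some $k\in\Z^d$ with $N\delta\|k\|_\infty\le1$,
\[
\|\nabla f(x)-N\delta k\|_\infty<\frac{\delta}{2h},\qquad f(x)-N\delta k'x\in\delta\Z+[-\delta/8,\delta/8].
\]
There are at least $(N\delta)^{-d}$ values of $k$, and their events are disjoint because $Nh\ge1$. As in Appendix \ref{appB},
\[
\Prob(G)\ge c(N\delta)^{-d}(\delta/h)^d=c(Nh)^{-d}.
\]
At a grid point $y$ we have $N\delta k'y\in\delta\Z$. If $y$ is in the support of $\phi$, Taylor's formula on $G$ therefore puts both $f(y)$ and $f(y)+\phi(y)$ within $\delta/8+C\kappa\delta$ of the same multiple of $\delta$. For small $\kappa$ the outputs agree. Lemma \ref{shift} gives $\E|f(x)-\hat f(x)|^p\ge c\delta^p(Nh)^{-d}$.\qed

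\section{Proof of Theorem \ref{seqThm}}\label{appE}

The lower bound follows from Propositions \ref{nomProp} and \ref{floorProp}. For the upper bound take $r=m$. The \emph{nodes} of a cube $Q$ of side $h$ are the $(r+1)^d$ points of its equispaced tensor grid. Let $\Pi_Q$ be interpolation at the nodes by $\cP_r$, and let $C_0$ be its operator norm for the maximum norms. For each node $z$, fix a cube $Q_z\subset Q$ of side $\kappa h$ that contains $z$. Put $B=4^{\nu+1}$. The constants $\kappa$, $K$, $A_1$, and $A_2$ are chosen below.

\medskip\noindent\emph{The procedure.}
Let $h_\ell=2^{-\ell}$, and let $\ell_0$ be the first level with $h_\ell^\nu\le\delta$. Let $L$ be the largest integer with
\[
2^{Ld+1}(r+1)^d(K+2)\le n ,
\]
so that $h_L\asymp n^{-1/d}$. If $L<\ell_0$, then $\delta\le Cn^{-\nu/d}$, and Theorem \ref{freeThm} already gives the result. Assume $L\ge\ell_0$.

Dyadic cubes are processed level by level. Each carries a state $(P,s)$ with $P\in\cP_r$ and $s\ge1$. At level $\ell_0$ the state is $(\Pi_Q[f],1)$. To process a cube $Q$ of side $h$, run the simulation at its nodes and set
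\[
t=sh^\nu,\qquad\Delta=\delta\big(1+\max_z|[f(z)]|\big).
\]
If the level is $L$, or if $\max_z[f(z)]-\min_z[f(z)]\le A_2\Delta$, \emph{stop} and put $\hat f=P$ on $Q$. Otherwise proceed as follows.
\begin{itemize}
\item[(a)] If $t\ge A_1\Delta$, declare a \emph{hit} and let $P^+=\Pi_Q[f]$.
\item[(b)] If $t<A_1\Delta$, seek for each node $z$ a threshold $\tau$ with $[\tau-2t,\tau+2t]\subset P(Q_z)$. If there is one, run the simulation at points $y_0,\ldots,y_K\in Q_z$ with
\[
P(y_k)=\tau-2t+4tk/K .
\]
If, for some $k$, the cell reported at $y_k$ lies below $\tau$ and the cell reported at $y_{k+1}$ lies above it, set $w(z)=\tau-P(y_k)$. If this succeeds at every node, declare a hit and let $P^+=P+\Pi_Qw$. Otherwise declare a \emph{miss}.
\end{itemize}
The children of $Q$ receive the state $(P^+,\max\{1,s/4\})$ after a hit, and $(P,Bs)$ after a miss. Each cube uses at most $(r+1)^d(K+2)$ runs, so there are at most $n$ runs in all, in two batches per level.

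\medskip\noindent\emph{A hit reduces the error.}
Let $e=\|f-P\|_Q$, and let $\rho_Q$ be the uniform distance on $Q$ from $f$ to $\cP_r$. Fix $\theta>0$ with $48B\theta^2\le1/4$. We claim that after a hit
\begin{gather}\label{hit}
\|f-P^+\|_Q\le2^{-\nu}\theta(t+e)+C\rho_Q .
\end{gather}
In case (a), the rounding errors at the nodes are at most $\Delta$, so the left side is at most $C_0t/A_1+(1+C_0)\rho_Q$.

In case (b), let $D=f-P$. The outputs give $D(y_k)\le w(z)$ and $D(y_{k+1})\ge w(z)-4t/K$. Since $D$ is within $\rho_Q$ of a polynomial of norm at most $e+\rho_Q$, (\ref{markov}) gives
\[
|D(z)-w(z)|\le4t/K+\osc_{Q_z}D\le4t/K+2\rho_Q+C\kappa(e+\rho_Q).
\]
Also $\|D-\Pi_Qw\|_Q\le(1+C_0)\rho_Q+C_0\max_z|D(z)-w(z)|$. So (\ref{hit}) holds once $A_1$ and $K$ are large and $\kappa$ is small. Fix these three constants.

\medskip\noindent\emph{A miss implies $e>t$.}
Suppose that case (b) applies and $e\le t$. Then
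\[
\|P-\Pi_Q[f]\|_Q\le C_0(e+\Delta)\le C\Delta ,
\]
where $C$, like the other constants in this paragraph, does not depend on $A_2$. Consequently every cell that meets $P(Q)$ has length at most $\delta(1+\|P\|_Q)\le C\Delta$. Since $Q$ did not stop, (\ref{markov}) shows that each interval $P(Q_z)$ has length at least $(cA_2-C)\Delta$. As $t<A_1\Delta$, a sufficiently large $A_2$ ensures that the required threshold exists. Then
\[
f(y_0)\le\tau-t,\qquad f(y_K)\ge\tau+t,
\]
so the reported cells pass from below $\tau$ to above it at some $k$. This holds at every node, and the outcome is a hit.

\medskip\noindent\emph{A pathwise bound.}
Fix $x$ and follow the cubes containing it. Put $M_\ell=\rho(h_\ell)/h_\ell^\nu$, so that $\rho_Q\le M_\ell h_\ell^\nu$ at level $\ell$. For the state at that level, let
\[
a=e/h_\ell^\nu,\qquad U_\ell=s+4Ba^2/s .
\]
Note that $a\le U_\ell$. After a miss we have $a>s$, and the next value of $a$ is at most $2^\nu a$. Hence
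\[
U_{\ell+1}\le Bs+Ba^2/s\le2Ba^2/s\le U_\ell/2 .
\]
After a hit, the next value of $a$ is at most $\theta(s+a)+CM_\ell$ by (\ref{hit}). The next value of $s$ is at least $s/4$ and at least one. Hence
\[
U_{\ell+1}\le1+s/4+48B\theta^2(s+a^2/s)+CM_\ell^2\le U_\ell/2+C(1+M_\ell^2).
\]
At level $\ell_0$ we have $\delta\le2^\nu h_{\ell_0}^\nu$, so $a\le C(\Lambda+M_{\ell_0})$. Iteration gives, at every level reached,
\[
U_\ell\le CZ_\ell,\qquad Z_\ell=\Lambda^2+\sum_{i=\ell_0}^{\ell}2^{i-\ell}M_i^2 .
\]
If the cube containing $x$ stops at level $\ell$, it follows that $|f(x)-\hat f(x)|\le CZ_\ell h_\ell^\nu$.

\medskip\noindent\emph{The stopping level.}
Suppose the cube stops at a level $\ell<L$. Since $\Delta\le2\delta\Lambda$ and $h_\ell^\nu\le\delta$, the values of $T_x$ at the nodes have range at most $C\delta(\Lambda+M_\ell)\le C\delta Z_\ell$. Now $T_x=\Pi_QT_x$, so (\ref{markov}) gives $|J_j|h_\ell^j\le C\delta Z_\ell$ for $1\le j\le m$. Together with $h_\ell\le\delta^{1/\nu}$ and $Z_\ell\ge1$, this implies $h_\ell\le CZ_\ell H$. Therefore, in every case,
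\[
|f(x)-\hat f(x)|^p\le CZ_L^ph_L^{p\nu}+C\sum_{\ell=\ell_0}^{L-1}Z_\ell^{p+2p\nu}\,h_\ell^{p\nu}\min\{1,(H/h_\ell)^{2p\nu}\}.
\]
By (\ref{cond}), each conditional moment of $Z_\ell$ given $J$ is bounded by a constant times a power of $1+|J|$, uniformly in $\ell$. The variable $H$ is a function of $J$, and
\[
\sum_\ell h_\ell^{p\nu}\min\{1,(H/h_\ell)^{2p\nu}\}\le CH^{p\nu}.
\]
Taking expectations and applying (\ref{Hmoment}) gives the bound $C\{n^{-p\nu/d}+F(\delta)\}$.\qed

\section{Proof of Corollary \ref{gaussCor}}\label{appF}

Appendices \ref{appE} and \ref{appH} use the law of $f$ only through Lemma \ref{jets}. For the Gaussian covariance, their bounds therefore hold with every non-integer $\nu>1$. The sum in (\ref{gamma}) is at least $(s-2)/2$, so $\gamma\to\infty$ as $\nu\to\infty$. Taking $\nu$ large gives both upper bounds.

For the one-shot lower bound, fix $x$ and let $\phi=(\kappa\delta/n)\Psi(\cdot-x)$. For small $\kappa$ we have $\|\phi\|_\Psi\le1$, and $0\le\phi\le\phi(x)$. Let $G$ be the event that $f(\Omega)\subset I$, that $|\xi_\phi|\le b$, and that no response is within $\phi(x)$ of an endpoint of its cell. As in Appendix \ref{appC}, $\Prob(G)\ge c_2-b^{-2}-C\kappa\ge c_2/2$ for suitable $b$ and $\kappa$. Lemma \ref{shift} gives $\Rone\ge c(\delta/n)^p$.\qed

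\section{Proof of Theorem \ref{linThm}}\label{appG}

The first term is Proposition \ref{nomProp}. Let $f$ have mean $\beta$ and variance $\sigma^2$, and let $\psi(y)=[y]-y$. Expand $z\mapsto\psi(\beta+\sigma z)$ in orthonormal Hermite polynomials, with coefficients $b_k$. Then
\[
[f(x)]=\text{constant}+\lambda f(x)+\zeta(x),\qquad|\lambda|\le C,
\]
where $\zeta$ is centered, is uncorrelated with the whole of $f$, and has covariance $\sum_{k\ge2}b_k^2(\Psi/\sigma^2)^k$. Its spectral density is $S_\zeta=\sum_{k\ge2}b_k^2S_1^{*k}$, where $S_1=S/\sigma^2$ and $*k$ denotes $k$-fold convolution. We first bound $S_\zeta$ from below.

For $0<u\le1$, let $Y,Y'$ be jointly normal with means $\beta$, variances $\sigma^2$, and correlation $e^{-u}$. Put
\[
A(u)=\sum_kb_k^2(1-e^{-uk})=\tfrac12\E\{\psi(Y)-\psi(Y')\}^2 .
\]
Let $j_\tau\ge0$ be the jump of $[\,\cdot\,]$ at the threshold $\tau$, and let $E_\tau$ be the event that $\tau$ lies between $Y$ and $Y'$. Almost surely,
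\[
\{\psi(Y)-\psi(Y')\}^2\le\delta(2+|Y|+|Y'|)\Big(|Y-Y'|+\sum_\tau j_\tau\one_{E_\tau}\Big).
\]
The variables $Y+Y'$ and $Y-Y'$ are independent, and the second has standard deviation of order $\sqrt u$. Hence
\[
\E\{(2+|Y|+|Y'|)\one_{E_\tau}\}\le C\sqrt u\,e^{-c\tau^2},\qquad\Prob(E_\tau)\ge c\sqrt u\quad\text{for }\tau\in I.
\]
Assumption \ref{round} gives $\sum_\tau j_\tau e^{-c\tau^2}\le C$. It also shows that $I$ contains at most $C/\delta$ thresholds, whose jumps sum to at least $|I|/2$, so that $\sum_{\tau\in I}j_\tau^2\ge c\delta$. Using $([Y]-[Y'])^2\ge\sum_\tau j_\tau^2\one_{E_\tau}$ for the lower bound, we obtain
\begin{gather}\label{Abound}
c\delta\sqrt u-Cu\le A(u)\le C\delta\sqrt u .
\end{gather}

For $K\ge1$, the upper bound at $u=1/K$ gives
\[
\sum_{k<K}kb_k^2\le C\delta\sqrt K,\qquad\sum_{k\ge K}b_k^2\le C\delta/\sqrt K .
\]
Now let $K\ge\delta^{-2}$ and $u=1/(DK)$ with $D\ge1$. The terms with $k<K$ or $k>D^2K$ contribute at most $C\delta/(D\sqrt K)$ to $A(u)$, and $u\le\delta/(D\sqrt K)$. For a large constant $D$, the lower bound in (\ref{Abound}) therefore yields
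\[
\sum_{K\le k\le D^2K}b_k^2\ge c\delta/\sqrt K .
\]
The probability density $S_1$ is bounded and symmetric, and has finite second moments because $\nu>1$. By the local limit theorem \cite[Section 19]{brr}, $k^{d/2}S_1^{*k}(\sqrt k\,\omega)$ converges uniformly to a non-degenerate normal density. So $S_1^{*k}(\omega)\ge ck^{-d/2}$ for $|\omega|^2\le k$ and all large $k$. Taking $K=\delta^{-2}+|\omega|^2$ gives
\[
S_\zeta(\omega)\ge c\,\delta^{d+2}(1+\delta^2|\omega|^2)^{-(d+1)/2}.
\]
Since $(d+1)/2\le d$, the reproducing kernel norm associated with $\zeta$ satisfies
\begin{gather}\label{zetanorm}
\|g\|_\zeta^2\le C\delta^{-d-2}\sum_{|\alpha|\le d}\delta^{2|\alpha|}\|\partial^\alpha g\|_{L_2(\R^d)}^2 .
\end{gather}

Let $n'=\min\{n,\delta^{-d}\}$ and $h=1/\lfloor(n'/\delta^2)^{1/(2\nu+d)}\rfloor$. Then $h\ge\delta$. Divide $\Omega$ into cubes of side $h$. At least half of them have at most $2nh^d$ runs in their interior; let $Q$ be one of these. We find $g$ that equals $\phi_Q$ on the design and has $\|g\|_\zeta\le C$.

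If $n'=\delta^{-d}$, take $g=\phi_Q$. Otherwise take $g=\chi\phi_Q$, where $\chi$ is the indicator of the $\delta$-neighborhood of the runs inside $Q$, mollified at scale $\delta$. Then $\chi=1$ at those runs, and $|\partial^\alpha\chi|\le C\delta^{-|\alpha|}$. In both cases $g$ is supported on a set of volume at most $Cn'h^d\delta^d$, and $\delta^{|\alpha|}|\partial^\alpha g|\le Ch^\nu$. By (\ref{zetanorm}), $\|g\|_\zeta^2\le Cn'h^{2\nu+d}/\delta^2\le C$.

Put $v=\sum_iw_i(x)\phi_Q(x_i)=\sum_iw_i(x)g(x_i)$. Cauchy--Schwarz in the two Hilbert spaces gives
\begin{align*}
\E\{f(x)-\hat f(x)\}^2&\ge{\rm Var}\Big\{f(x)-\lambda\sum_iw_i(x)f(x_i)\Big\}+{\rm Var}\Big\{\sum_iw_i(x)\zeta(x_i)\Big\}\\
&\ge\{\phi_Q(x)-\lambda v\}^2+cv^2\ \ge\ c\,\phi_Q(x)^2 .
\end{align*}
Integrating over these cubes bounds the loss below by $ch^{2\nu}\ge c(\delta^2/n')^{2\nu/(2\nu+d)}$, which gives the other two terms.\qed

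\section{Proof of Theorem \ref{freeThm}}\label{appH}

We begin with a deterministic property of the emulator. Divide each cube into $K_0^d$ equal \emph{subcubes}, where $K_0=4dr^2$. By (\ref{markov}), the oscillation of $P\in\cP_r$ on a subcube of $Q$ is at most $\|P\|_Q/2$. Say that $T\in\cP_r$ is \emph{$g$-pinned} on $Q$ if $T\in V(Q,g)$ and every subcube contains runs $x_i$ and $x_j$, possibly equal, with
\[
T(x_i)\ge u_i-g,\qquad T(x_j)\le l_j+g .
\]
This property persists when $g$ increases.

\begin{lemma}\label{oracle}
If $T$ is $g$-pinned on a cube $Q_*$ of the sequence containing $x$, and $g\ge\delta/n$, then $\hat f(x)$ is well defined and $|\hat f(x)-T(x)|\le24g$.
\end{lemma}

\begin{proof}
If $P\in V(Q_*,t)$, every subcube has a point where $P-T\le t+g$ and a point where $P-T\ge-t-g$. Considering the subcube on which $|P-T|$ is largest gives
\begin{gather}\label{pin}
\|P-T\|_{Q_*}\le2(t+g).
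\end{gather}
Choose $t_*=2^k\delta/n\in[g,2g]$. By (\ref{pin}), $(Q_*,t_*)$ is admissible. So the selected pair $(Q,t)$ has $t\le t_*$. Take $P\in V(Q,t)$ with $P(x)=\hat f(x)$.

If $Q\supset Q_*$, then $P\in V(Q_*,t_*)$, and (\ref{pin}) gives $|P(x)-T(x)|\le4t_*$. If $Q\subset Q_*$, then $T\in V(Q,t_*)$, and convexity gives $P+(t/t_*)(T-P)\in V(Q,2t)$. Admissibility now implies $(t/t_*)|T(x)-P(x)|\le12t$. In both cases the difference is at most $12t_*$.
\end{proof}

\begin{lemma}\label{void}
For every Borel set $E\subset\Omega$, $\Prob(X\cap E=\emptyset)\le\exp(-cn|E|)$.
\end{lemma}

\begin{proof}
Given the point drawn in a box $b$, its probability of deletion is at most $3^d(2q_nN)^d\le1/2$. So that point lies in $E$ and survives with probability at least $N^d|E\cap b|/2$. This event depends only on the draws in $b$ and the adjacent boxes. The events are thus independent over boxes whose indices agree modulo three. One of the $3^d$ classes of boxes carries at least $3^{-d}|E|$ of the volume of $E$, and $N^d\ge cn$.
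\end{proof}

Fix $x$, and use $T_x$, $\rho$, and $\Lambda$ from Appendix \ref{appB}. Every reported cell has length at most $\Delta=\delta\Lambda$. Put
\[
h_*=\max\big\{n^{-1/d},\ (\delta/n)^{1/(\nu+d)},\ H\big\},
\]
and let $h$ be the smallest integer power of two with $h\ge K\Lambda h_*$, where $K$ is a large constant. Condition on $f$, so that $h$ is fixed.

If $h>1$, the zero polynomial is $2\Lambda$-pinned on $\Omega$, because every subcube of $\Omega$ contains a run. Lemma \ref{oracle} then gives
\begin{gather}\label{large}
|f(x)-\hat f(x)|\le C\Lambda\le C\Lambda^{\nu+1}h_*^\nu .
\end{gather}

Suppose $h\le1$. Let $Q$ be the cube of side $h$ in the sequence containing $x$, and let $s=\rho(h)+\eta$. Then $|T_x(x_i)-v_i|\le s$ for the runs in $Q$, so $T_x\in V(Q,s)$. For large $K$, the bound on the fill distance puts a run in every subcube of $Q$. Hence $T_x$ is always $(s+\Delta)$-pinned on $Q$. We claim that
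\begin{gather}\label{claim}
\E\{|f(x)-\hat f(x)|^p\mid f\}\le C(s+h^\nu)^p .
\end{gather}
Note that $\delta/n\le h^\nu$ and $T_x(x)=f(x)$. If $s\ge\Delta$, the claim follows at once from Lemma \ref{oracle}. The same is true if $H=\delta^{1/\nu}$, since then $\Delta\le h^\nu$.

In the remaining case $s<\Delta$, and $|J_j|H^j=\delta$ for some $1\le j\le m$. Then $|J_j|h^j\ge K\Delta$. Fix a subcube $Q'$ and let $w=\osc_{Q'}T_x$. By (\ref{markov}), $w\ge cK\Delta$. Some partial derivative $\partial_kT_x$ has maximum modulus of order $w/h$ on $Q'$. Applying Markov's inequality to that derivative gives a cube $Q''\subset Q'$, of side at least $ch$, on which
\[
cw/h\le|\partial_kT_x|\le Cw/h .
\]
Along each line through $Q''$ in direction $k$, the polynomial $T_x$ is monotone and covers an interval of length at least $cw$. For large $K$, this interval contains at least $cw/\Delta$ non-overlapping intervals of length $6\Delta$.

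Since $|T_x|\le\|f\|_\Omega+\Delta$ on $Q$, the cells that meet $T_x(Q)$ have length at most $2\Delta$. So each of these intervals has a threshold $\tau$ in its closed middle third. For $0<u\le\Delta$, the interval then contains both windows
\[
(\tau-s-u,\ \tau-s)\qquad\text{and}\qquad(\tau+s,\ \tau+s+u).
\]
The preimage of each window on the line has length at least $cuh/w$. By Fubini's theorem, the points of $Q'$ at which $T_x$ lies in the lower window of some threshold form a set of volume at least $ch^du/\Delta$. The same holds for the upper windows.

If $T_x(x_i)$ is in the lower window of $\tau$, then $v_i<\tau$, and so $u_i\le\tau\le T_x(x_i)+s+u$. Symmetrically, a run $x_j$ in an upper window has $l_j\ge T_x(x_j)-s-u$. Lemma \ref{void} and a union bound over the subcubes now give
\[
\Prob\{T_x\text{ is not }(s+u)\text{-pinned on }Q\mid f\}\le2K_0^d\exp(-cnh^du/\Delta)\le2K_0^d\exp(-cu/h^\nu).
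\]
The last step uses $h^{\nu+d}\ge\Delta/n$. For $u>\Delta$ the probability is zero. Integrating this tail bound and applying Lemma \ref{oracle} proves (\ref{claim}).

It remains to average over $f$. Define
\[
Z=1+h_*^{-\nu}\sum_{i\ge0}2^{-i(\nu+1)}\rho(\min\{1,2^ih_*\}).
\]
When $h\le1$, choosing $i$ with $h\le2^ih_*\le4K\Lambda h_*$ shows that $\rho(h)+h^\nu\le C\Lambda^{\nu+1}Zh_*^\nu$. Since $h_*$ is a function of $J$, (\ref{cond}) bounds each conditional moment of $Z$ and of $\Lambda$ by a constant times a power of $1+|J|$. Combining (\ref{large}) and (\ref{claim}), and using Cauchy--Schwarz conditionally on $J$, gives for some $q$
\[
\E|f(x)-\hat f(x)|^p\le C\,\E\{(1+|J|)^qh_*^{p\nu}\}+C\eta^p .
\]
The theorem follows from the definition of $h_*$ and (\ref{Hmoment}).\qed

\begin{thebibliography}{99}\small
\bibitem{adler} R. J. Adler and J. E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.
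\bibitem{baraniuk} R. G. Baraniuk, S. Foucart, D. Needell, Y. Plan, and M. Wootters. Exponential decay of reconstruction error from binary measurements of sparse signals. \emph{IEEE Trans. Inform. Theory}, 63, 2017.
\bibitem{bennett} W. R. Bennett. Spectra of quantized signals. \emph{Bell System Tech. J.}, 27, 1948.
\bibitem{berry} M. V. Berry. Focusing and twinkling: critical exponents from catastrophes in non-Gaussian random short waves. \emph{J. Phys. A}, 10, 1977.
\bibitem{brr} R. N. Bhattacharya and R. Ranga Rao. \emph{Normal Approximation and Asymptotic Expansions}. Wiley, 1976.
\bibitem{bogachev} V. I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.
\bibitem{brockett} R. W. Brockett and D. Liberzon. Quantized feedback stabilization of linear systems. \emph{IEEE Trans. Automat. Control}, 45, 2000.
\bibitem{castro} R. M. Castro and R. D. Nowak. Minimax bounds for active learning. \emph{IEEE Trans. Inform. Theory}, 54, 2008.
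\bibitem{cvetkovic} Z. Cvetkovi\'c and M. Vetterli. On simple oversampled A/D conversion in $L^2(\R)$. \emph{IEEE Trans. Inform. Theory}, 47, 2001.
\bibitem{gn} A. Goldenshluger and A. Nemirovski. On spatially adaptive estimation of nonparametric regression. \emph{Math. Methods Statist.}, 6, 1997.
\bibitem{gramacy} R. B. Gramacy and H. K. H. Lee. Cases for the nugget in modeling computer experiments. \emph{Stat. Comput.}, 22, 2012.
\bibitem{hq} B. Haaland and P. Z. G. Qian. Accurate emulators for large-scale computer experiments. \emph{Ann. Statist.}, 39, 2011.
\bibitem{hwm} B. Haaland, W. Wang, and V. Maheshwari. A framework for controlling sources of inaccuracy in Gaussian process emulation of deterministic computer experiments. arXiv:1411.7049, 2014.
\bibitem{jirak} M. Jirak, A. Meister, and M. Rei\ss. Adaptive function estimation in nonparametric regression with one-sided errors. \emph{Ann. Statist.}, 42, 2014.
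\bibitem{matern} B. Mat\'ern. \emph{Spatial Variation}, second edition. Springer, 1986.
\bibitem{nair} G. N. Nair and R. J. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. \emph{SIAM J. Control Optim.}, 43, 2004.
\bibitem{plaskota} L. Plaskota. \emph{Noisy Information and Computational Complexity}. Cambridge University Press, 1996.
\bibitem{powell} A. M. Powell and J. T. Whitehouse. Error bounds for consistent reconstruction: random polytopes and coverage processes. \emph{Found. Comput. Math.}, 16, 2016.
\bibitem{ritter} K. Ritter. \emph{Average-Case Analysis of Numerical Problems}. Springer, 2000.
\bibitem{scott} T. A. Scott. The danger of double precision: working precision as a hidden constraint in Gaussian process maximum likelihood. arXiv:2611.33647, 2026.
\bibitem{thao} N. T. Thao and M. Vetterli. Deterministic analysis of oversampled A/D conversion and decoding improvement based on consistent estimates. \emph{IEEE Trans. Signal Process.}, 42, 1994.
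\bibitem{wtw} W. Wang, R. Tuo, and C. F. J. Wu. On prediction properties of kriging: uniform error bounds and robustness. \emph{J. Amer. Statist. Assoc.}, 115, 2020.
\bibitem{ww} G. W. Wasilkowski and H. Wo\'zniakowski. Can adaption help on the average? \emph{Numer. Math.}, 44, 1984.
\end{thebibliography}

\end{document}
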